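# Oracle Inequalities with the True Estimation Error for Nested Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nested sequence of convex classes and a strongly convex loss, complexity penalization gives a risk no larger than the best risk in any class plus a multiple of an upper bound on that class's estimation error. We ask whether the upper bound can be replaced by the estimation error itself, which is unknown, need not increase along the sequence, and can be far smaller. We show that it can, given a validation sample, and we determine the price. With $m$ validation points, a penalized selection rule competes with a class whose estimation error is $\mathcal E$ up to a term of order $\sqrt{\mathcal E L/m}+L/m$. Here $L$ is the *logarithm* of the complexity of that class, so it is of order $\log d$ for a class of dimension $d$, however many classes there are. An average of two fitted functions pays only $L/m$. Both rates are optimal when the two samples have the same size. Minimizing the validation risk does not achieve them, and without validation data the upper bound cannot be replaced at all. The proofs rest on oracle inequalities for an ordered list of predictors in which the price of competing with a predictor depends only on those that precede it. One of these strengthens the best known local bound for model aggregation.

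## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$, with $\mathcal Y\subseteq\mathbb R$, and let $\ell:\mathcal Y^2\to[0,1]$ be a loss. A function $f:\mathcal X\to\mathcal Y$ has loss $\ell_f=\ell(Y,f(X))$ and risk $R(f)=\mathbf E\ell_f$. Its empirical risk $\hat R(f)$ is its average loss on a training sample of $n$ independent copies of $(X,Y)$. We are given classes

$$\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots,$$

on each of which $R$ and $\hat R$ attain their minima. Let $f_k^*$ minimize $R$ over $\mathcal F_k$, and let $R^*$ be the Bayes risk. A function $\hat f_k\in\mathcal F_k$ fitted to the training sample has *estimation error*

$$\mathcal E_k=R(\hat f_k)-R(f_k^*).$$

An oracle would choose $k$ to minimize $R(f_k^*)+\mathcal E_k$.

Oracle inequalities for complexity penalization involve a different quantity. Let $\epsilon_k\ge0$ be the smallest number such that, for all $f\in\mathcal F_k$,

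$$R(f)-R(f_k^*)\le 2\big(\hat R(f)-\hat R(f_k^*)\big)+\epsilon_k,\tag{1}$$

$$\hat R(f)-\hat R(f_k^*)\le 2\big(R(f)-R(f_k^*)\big)+\epsilon_k.\tag{2}$$

This random variable bounds the estimation error of an empirical minimizer. The following theorem is due to Bartlett (2008).

**Theorem 1.** *Let $0<\bar\epsilon_1\le\bar\epsilon_2\le\cdots$, and let $\hat k$ minimize $\min_{f\in\mathcal F_k}\hat R(f)+7\bar\epsilon_k/2$. On the event that $\epsilon_k\le\bar\epsilon_k$ for all $k$, the empirical minimizer in $\mathcal F_{\hat k}$ has risk at most $\inf_k\big(R(f_k^*)+9\bar\epsilon_k\big)$.*

The approximation error $R(f_k^*)-R^*$ has coefficient one here, although $\bar\epsilon_k$ may be much smaller than $n^{-1/2}$. In the main example, the loss is Lipschitz and strongly convex, and $\mathcal F_k$ is a convex subset of a linear space of dimension $d_k$. The local Rademacher averages at squared radius $r$ are then of order at most $\sqrt{rd_k/n}$, and Theorem 3.3 of Bartlett et al. (2005) gives $\epsilon_k\le c(d_k+z)/n$ with probability at least $1-2e^{-z}$.

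We shall use only the following property of such losses: $\mathcal Y$ is an interval and, for some $\kappa\in(0,1]$ and all $y,u,u'$,

$$\frac{\ell(y,u)+\ell(y,u')}2-\ell\Big(y,\frac{u+u'}2\Big)\ge\kappa\big(\ell(y,u)-\ell(y,u')\big)^2.\tag{3}$$

Upper bounds on $\epsilon_k$ can be computed from the data (Koltchinskii, 2006; Arlot and Bartlett, 2011). However, Bartlett et al. (2010) showed that bounds of this kind can be of constant order when the estimation error is of order $1/n$, and that a sharp bound cannot always be recovered from the sample. Is there nevertheless an inequality like that of Theorem 1 with $\mathcal E_k$ in place of $\bar\epsilon_k$?

It is natural to try a second sample, of size $m$. The usual fast-rate inequalities for the minimizer of the validation risk multiply $R(\hat f_k)-R^*$ by a constant larger than one (see, for example, Blanchard and Massart, 2006), and so lose the coefficient one on the approximation error. With coefficient one, every rule that selects from $N$ arbitrary functions pays $\sqrt{(\log N)/m}$ in the worst case (see Juditsky et al., 2008). Combining the functions does better, as the next theorem shows. Part (a) is due to Lecué and Rigollet (2014), and part (b) is Proposition 1 of Mourtada et al. (2023).

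**Theorem 2.** *Consider the quadratic loss with $\mathcal Y=[0,1]$, fixed functions $g_1,\dots,g_N$, and a sample of size $m$. There are constants $c,c'>0$ such that, for each bound below, some estimator $f$ satisfies it with probability at least $1-e^{-x}$ for every $x\ge1$.*

*(a) For a given probability vector $\pi$,*
$$R(f)\le\min_k\Big(R(g_k)+\frac cm\big(x+\log(1/\pi_k)\big)\Big).$$

*(b) With $k$ minimizing $R(g_k)$,*
$$R(f)\le R(g_k)+\frac cm\Big(x+\log\sum_{i=1}^Ne^{-c'm(R(g_i)-R(g_k))}\Big).$$

These estimators do not select a model, and their remainders are not controlled by the complexity of $\mathcal F_k$. The first grows when the hierarchy is refined. The second depends on the functions fitted in all the larger classes. Such dependence is known to be avoidable for ordered linear smoothers in Gaussian noise (Bellec and Yang, 2020).

In this note we answer the question for every hierarchy of convex classes. We give a selection rule whose oracle inequality has coefficient one on the approximation error and coefficient arbitrarily close to one on $\mathcal E_k$. The quantity $\epsilon_k$ survives only inside a logarithm, and we show that this logarithm is necessary. We also show that, for any ordering of the functions, the sum in Theorem 2(b) can be stopped at $i=k$.

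## 2 Oracle inequalities

We minimize the empirical risk to accuracy $1/m$, as follows. Let $\hat f_1$ be an empirical minimizer in $\mathcal F_1$. For $k\ge2$, keep $\hat f_k=\hat f_{k-1}$ if

$$\hat R(\hat f_{k-1})\le\min_{f\in\mathcal F_k}\hat R(f)+\frac1m,$$

and otherwise let $\hat f_k$ be any empirical minimizer in $\mathcal F_k$. From now on $\mathcal E_k$ refers to these functions. We shall see in Section 3 that some tolerance is necessary.

List the distinct functions among the $\hat f_k$, in order of appearance, as $g_1,\dots,g_N$. Their empirical risks fall by more than $1/m$ at each step, so $N\le m$. Treating these functions as fixed, define

$$\Delta_{ij}=R(g_i)-R(g_j),\qquad v_{ij}=\mathbf E(\ell_{g_i}-\ell_{g_j})^2,\qquad D_{ij}=|\Delta_{ij}|+v_{ij}.$$

We write $\tilde R,\tilde\Delta_{ij},\tilde v_{ij},\tilde D_{ij}$ for the same quantities with expectations replaced by averages over an independent validation sample of size $m$.

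**Selection.** Fix $x>0$. Set $t_{jj}=0$ and $t_{ij}=\big(x+2\log(4|i-j|)\big)/m$ for $i\ne j$. Define

$$w_{ij}=\sqrt{2\tilde v_{ij}t_{ij}}+3t_{ij},\qquad p_j=\max_{i\le j}\big(2w_{ij}-|\tilde\Delta_{ij}|\big).$$

Let $f_{\rm sel}$ be a function $g_j$ that minimizes $\tilde R(g_j)+p_j$. The penalty is non-negative. It is large when the comparison of $g_j$ with some *earlier* function is both noisy and inconclusive.

**Averaging.** Assume (3), and set $\beta=10^{-5}\kappa^2$. Define

$$q_j=\frac1{\beta m}\log\sum_{i\le j}e^{-\beta m\tilde D_{ij}},\qquad S_j=\tilde R(g_j)+q_j.$$

Let $a$ minimize $S_j$, let $b$ minimize $S_j-\kappa\tilde v_{aj}$, and put $f_{\rm av}=(g_a+g_b)/2$. This penalty is also non-negative. It measures the number of earlier functions that resemble $g_j$.

**Theorem 3.** *Suppose that the loss satisfies (3). For $x>0$, let*

$$L_k=x+\log\big(2+\min\{k,\,m\epsilon_k\}\big).$$

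*There is a constant $c$, depending only on $\kappa$, such that for every training sample each of the following holds with probability at least $1-e^{-x}$ over the validation sample.*

*(a) If the classes are convex,*
$$R(f_{\rm sel})\le\inf_k\left(R(f_k^*)+\mathcal E_k+c\sqrt{\frac{\mathcal E_kL_k}m}+c\,\frac{L_k}m\right).$$

*(b) Whether or not the classes are convex,*
$$R(f_{\rm av})\le\inf_k\left(R(f_k^*)+\mathcal E_k+c\,\frac{L_k}m\right).$$

Neither method uses any information about $\epsilon_k$ or $\mathcal E_k$, and neither sequence needs to be monotone. Part (a) implies, with a different $c$ and for all $\delta\in(0,1]$ at once,

$$R(f_{\rm sel})\le\inf_k\left(R(f_k^*)+(1+\delta)\mathcal E_k+\frac{cL_k}{\delta m}\right).$$

By (1), $\mathcal E_k\le\epsilon_k+2/m$. The right side is therefore at most $\inf_k\big(R(f_k^*)+(1+2\delta)\epsilon_k\big)+c_\delta(1+x)/m$. This recovers an inequality of the form in Theorem 1, with no union bound over the classes. The cost is that the comparison is with functions trained on $n$ of the $n+m$ observations.

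The function $f_{\rm av}$ does not depend on $x$, so part (b) can be integrated. In the finite-dimensional example, with $m\le n$, Jensen's inequality gives

$$\mathbf ER(f_{\rm av})\le\inf_k\left(\mathbf ER(\hat f_k)+\frac{c\log(2+d_k)}m\right).$$

Theorem 3 follows from a result that requires neither classes nor empirical minimization.

**Theorem 4.** *Apply the two methods to any fixed list $g_1,\dots,g_N$. Each of the following holds with probability at least $1-e^{-x}$.*

*(a) For any loss with values in $[0,1]$,*
$$R(f_{\rm sel})\le\min_k\big(R(g_k)+2\rho_k\big),\qquad\rho_k=\max_{i\le k}\Big(3\sqrt{2v_{ik}t_{ik}}+12t_{ik}-|\Delta_{ik}|\Big).$$

*(b) If the loss satisfies (3),*
$$R(f_{\rm av})\le\min_k\left(R(g_k)+\frac{2(x+3+\log Z_k)}{\beta m}\right),\qquad Z_k=\sum_{i\le k}e^{-\beta m|\Delta_{ik}|}.$$

Both $\rho_k$ and $Z_k$ depend only on $g_1,\dots,g_k$. Appending functions to the list therefore never weakens either guarantee. Up to constants, part (b) implies Theorem 2(b) for every ordering. It also implies Theorem 2(a), because listing the functions by decreasing prior weight gives $Z_k\le k\le1/\pi_k$.

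Part (a) applies to classification as well, and it adapts to a separate margin condition in each class.

**Corollary 5.** *Let the loss take values in $[0,1]$, and let the nested classes be arbitrary. Suppose that*

$$\mathbf E(\ell_f-\ell_{f_k^\circ})^2\le B_k\big(R(f)-R(f_k^\circ)\big)^{\alpha_k}\quad\text{for all }f\in\mathcal F_k,$$

*where $\alpha_k\in[0,1]$ and $f_k^\circ$ is either $f_k^*$ or a Bayes predictor. Put $r_k=R(\hat f_k)-R(f_k^\circ)$ and $s_k=(x+2\log(4k))/m$. With probability at least $1-e^{-x}$,*

$$R(f_{\rm sel})\le\inf_k\Big(R(\hat f_k)+18\sqrt{B_kr_k^{\alpha_k}s_k}+72(B_ks_k)^{1/(2-\alpha_k)}+24s_k\Big).$$

Arlot and Bartlett (2011) obtained this kind of adaptivity without a validation sample. Their bound has local Rademacher complexities in place of estimation errors, and a leading constant that stays above one for a given penalty.

Several ingredients of the two methods are borrowed. Pairwise comparison of ordered estimators goes back to Lepski (1990), and penalties that take a maximum over comparisons appear in Goldenshluger and Lepski (2011). The preference for earlier models resembles the one-standard-error rule of Breiman et al. (1984). The widths $w_{ij}$ are empirical Bernstein bounds (Maurer and Pontil, 2009). Lawrence et al. (2025) use such widths for validation, measured from one fixed reference predictor, so that their basic remainder depends on the distance to that predictor. The two steps defining $f_{\rm av}$ follow the pattern of the star estimator (Audibert, 2007) and greedy aggregation (Dai et al., 2012). Updating only after a sufficient improvement is a device used by Blum and Hardt (2015).

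## 3 Lower bounds

In this section $\mathcal Y=[-1,1]$ and $\ell(y,u)=(y-u)^2/4$. This loss is 1-Lipschitz in $u$ and satisfies (3) with $\kappa=1/16$. A *selection rule* is any choice $\hat k$ of an index, possibly randomized, based on all the data.

**Theorem 6.** *Let $m=n$, $x\ge3$ and $0\le r\le\epsilon\le1$. Let $M\ge2$ be an integer with $n\epsilon\ge320(x+M)$, and put $L=x+\log M$. There are convex classes $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_M$, of dimension at most $2e^x(n\epsilon)^2$, with the following property. For every selection rule there are a distribution and an index $k$ such that, with probability at least $e^{-x}$,*

$$\epsilon_k\le\epsilon,\qquad\mathcal E_k\le r+\frac1{1000n},\qquad R(\hat f_{\hat k})\ge R(\hat f_k)+\frac1{200}\left(\sqrt{\frac{rL}n}+\frac Ln\right).$$

*If $r=0$, then $\mathcal F_k$ contains the Bayes predictor, and the same conclusion holds for every estimator in place of $\hat f_{\hat k}$.*

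Here $L_k\le2L$, and $M$ can be taken proportional to $n\epsilon$. So for $m=n$ both remainders in Theorem 3 are optimal up to constants, jointly in the estimation error, the complexity and the confidence level. For fixed $x$ and that choice of $M$, $L$ has the order of the logarithm of the dimension. The term $(\log d_k)/n$ is thus unavoidable, even when the estimation error is below $1/n$.

If the $\hat f_k$ are taken to be exact empirical minimizers, the proof needs only $n\epsilon\ge320L$, provided the dimension is allowed to be at least $M$. Then $L/n$ can be of order $\epsilon$. This is why a bound that is free of the number of classes needs a tolerance in the minimization.

The last theorem shows that the penalty and the validation sample are both needed, already for two classes.

**Theorem 7.**

*(a) There is a constant $c>0$ such that, for all sufficiently large $m=n$, there are convex classes $\{0\}=\mathcal F_1\subseteq\mathcal F_2$ and a distribution for which the minimizer of the validation risk over $\{\hat f_1,\hat f_2\}$ has risk at least $R(f_1^*)+c/\sqrt n$ with probability at least $1/4$.*

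*(b) Suppose that there is no validation sample, and let the $\hat f_k$ be exact empirical minimizers. For every $n$ and $\epsilon\in(0,1]$ there are convex classes $\mathcal F_1\subseteq\mathcal F_2$ with the following property. For every selection rule there are a distribution and an index $k$ such that, with probability at least $1/32$,*

$$\epsilon_k\le\epsilon,\qquad\mathcal E_k=0,\qquad R(\hat f_{\hat k})\ge R(f_k^*)+\frac\epsilon{48}.$$

In the example of part (a), Theorem 4(a) gives $R(f_{\rm sel})\le R(f_1^*)$ with probability at least $1-e^{-x}$, since $\rho_1=0$.

## 4 Proofs

### 4.1 Ordered lists

The right sides in Theorem 4 are not random, so it suffices to prove each bound for one fixed $k$. Both proofs use the following lemma, with different choices of the numbers $t_i$.

**Lemma 8.** *Fix $k$ and $t_1,\dots,t_N\ge0$ with $\sigma=\sum_{i\ne k}e^{-mt_i}\le1$. With probability at least $1-9\sigma/2$, for all $i$ and $j$,*

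$$|\tilde\Delta_{ik}-\Delta_{ik}|\le\sqrt{2\tilde v_{ik}t_i}+3t_i,\tag{4}$$

$$\sqrt{\tilde v_{ik}}\le\sqrt{v_{ik}}+\sqrt{t_i/2},\qquad\sqrt{v_{ik}}\le\sqrt{\tilde v_{ik}}+\sqrt{2t_i},\tag{5}$$

$$\tilde v_{ij}\le\tfrac43v_{ij}+2(t_i+t_j),\tag{6}$$

$$D_{ik}\le3\tilde D_{ik}+8t_i,\qquad\tilde D_{ik}\le4D_{ik}+6t_i.\tag{7}$$

*Proof.* Fix a pair of functions and drop the indices. Their loss difference lies in $[-1,1]$, so its second and fourth moments are at most $v$. We use Bernstein's inequality and the sub-Gaussian lower tail of non-negative variables (Boucheron et al., 2013, Chapter 2). They show that each of the four inequalities

$$\pm(\tilde\Delta-\Delta)\le\sqrt{2vt}+\frac{2t}3,\qquad\tilde v\le v+\sqrt{2vt}+\frac t3,\qquad\tilde v\ge v-\sqrt{2vt}$$

fails with probability at most $e^{-mt}$. The last two imply $\sqrt{\tilde v}\le\sqrt v+\sqrt{t/2}$ and $\sqrt v\le\sqrt{\tilde v}+\sqrt{2t}$.

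Apply all four to each pair $(i,k)$ with $i\ne k$, taking $t=t_i$. Apply the upper bound on $\tilde v$ to each unordered pair of distinct indices $i,j\ne k$, taking $t=t_i+t_j$. The total failure probability is at most $4\sigma+\sigma^2/2$.

This gives (5), and then (4). Inequality (6) follows from $(s+s')^2\le\frac43s^2+4s'^2$. Finally, (4) and (5) imply

$$|\tilde\Delta_{ik}-\Delta_{ik}|\le\tilde v_{ik}+\tfrac72t_i,\qquad\tilde v_{ik}\le2v_{ik}+t_i,\qquad v_{ik}\le2\tilde v_{ik}+4t_i,$$

which give (7). □

*Proof of Theorem 4(a).* Take $t_i=t_{ik}$. Then $\sigma\le(\pi^2/48)e^{-x}$, so the event of Lemma 8 has probability at least $1-e^{-x}$.

Let $f_{\rm sel}=g_j$, so that $\tilde\Delta_{jk}+p_j\le p_k$. The pair $\{j,k\}$ occurs in the penalty of its later member, and both penalties are non-negative. Hence $2w_{jk}\le p_j+p_k+|\tilde\Delta_{jk}|$. By (4),

$$\Delta_{jk}\le\tilde\Delta_{jk}+w_{jk}\le\frac{\tilde\Delta_{jk}+p_j}2+\max\{\tilde\Delta_{jk},0\}+\frac{p_k}2\le2p_k.$$

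By (4) again, $p_k\le\max_{i\le k}(3w_{ik}-|\Delta_{ik}|)$. By (5), $w_{ik}\le\sqrt{2v_{ik}t_{ik}}+4t_{ik}$. Thus $p_k\le\rho_k$. □

For part (b), the union bound uses weights that depend on the distribution. The next lemma shows that the observable penalties $q_j$ pay for these weights.

**Lemma 9.** *Fix $k$ and put $y=x+3$. There are numbers $t_j\ge0$ such that, with probability at least $1-e^{-x}$, inequalities (4)–(7) hold and*

$$t_j\le76\beta\tilde D_{jk}+8\beta(q_j+q_k)+\frac{4y}m\quad\text{for all }j,\tag{8}$$

$$q_k\le\frac{y+\log Z_k}{\beta m}.\tag{9}$$

*Proof.* Define

$$u_i=e^{-10\beta mD_{ik}},\qquad U_j=\sum_{i\le\max\{j,k\}}u_i,\qquad h_j=\frac{y+2\log U_j}m,\qquad t_j=10\beta D_{jk}+h_j.$$

Since $u_k=1$, we have $U_j\ge1$, and

$$\sum_je^{-mt_j}=e^{-y}\sum_j\frac{u_j}{U_j^2}\le e^{-y}\left(\frac1{U_k}+\sum_{j>k}\Big(\frac1{U_{j-1}}-\frac1{U_j}\Big)\right)\le2e^{-y}.$$

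So (4)–(7) hold with probability at least $1-9e^{-y}$. We show that they imply (8).

Let $j\ge k$ and $i\le j$. Then $h_i\le h_j$, and (7) gives $\tilde D_{ik}\le5D_{ik}+6h_j$. Therefore

$$\tilde D_{ij}\le2\tilde D_{ik}+2\tilde D_{jk}\le10D_{ik}+12h_j+2\tilde D_{jk}.$$

Substituting in the definition of $q_j$ yields

$$\beta q_j\ge\frac{\log U_j}m-12\beta h_j-2\beta\tilde D_{jk}.$$

Since $(\log U_j)/m=(h_j-y/m)/2$ and $24\beta\le1/2$, it follows that

$$h_j\le\frac{2y}m+4\beta q_j+8\beta\tilde D_{jk}.$$

For $j<k$ we have $h_j=h_k\le2y/m+4\beta q_k$. For every $j$, (7) gives $t_j\le30\beta\tilde D_{jk}+80\beta t_j+h_j$, and so $t_j\le60\beta\tilde D_{jk}+2h_j$. This proves (8).

For (9), let $\xi=\pm(\ell_{g_i}-\ell_{g_k})$, with the sign chosen so that $\mathbf E\xi=|\Delta_{ik}|$. Then $\tilde D_{ik}$ is at least the validation average of $\xi+\xi^2$. Because $e^{-s-s^2}\le1-s$ for $|s|\le1/2$, we have $e^{-\beta(\xi+\xi^2)}\le1-\beta\xi$. Hence

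$$\mathbf Ee^{-\beta m\tilde D_{ik}}\le(1-\beta|\Delta_{ik}|)^m\le e^{-\beta m|\Delta_{ik}|}.$$

Summing over $i\le k$ gives $\mathbf Ee^{\beta mq_k}\le Z_k$. By Markov's inequality, (9) fails with probability at most $e^{-y}$. The total failure probability is at most $10e^{-y}\le e^{-x}$. □

*Proof of Theorem 4(b).* Work on the event of Lemma 9, and set

$$G=S_k-S_a\ge0,\qquad H=G+q_a+q_b+\kappa(\tilde v_{ab}+\tilde v_{ak}),\qquad W=H+q_k+\frac y{\beta m}.$$

The definitions of $a$ and $b$ give

$$-G\le S_b-S_k\le\kappa\tilde v_{ab}-\kappa\tilde v_{ak}.\tag{10}$$

Since $\tilde\Delta_{jk}=S_j-S_k+q_k-q_j$, we obtain

$$\tilde\Delta_{ak}+\tilde\Delta_{bk}\le2q_k-G-q_a-q_b+\kappa\tilde v_{ab}-\kappa\tilde v_{ak}.$$

By (6), $2v_{ab}\ge\frac32\tilde v_{ab}-3(t_a+t_b)$. Write $z_j=\sqrt{2\tilde v_{jk}t_j}+6t_j$. Then (3) and (4) give

$$2\big(R(f_{\rm av})-R(g_k)\big)\le\Delta_{ak}+\Delta_{bk}-2\kappa v_{ab}\le2q_k-\frac H2+z_a+z_b.\tag{11}$$

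Let $j\in\{a,b\}$. Since $\tilde v_{bk}\le2\tilde v_{ab}+2\tilde v_{ak}$, we have $\tilde v_{jk}\le2H/\kappa$. By (10), $|\tilde\Delta_{jk}|\le H+q_k$. Thus $\tilde D_{jk}\le3W/\kappa$, and (8) gives

$$t_j\le\frac{236\beta W}\kappa\le\frac{\kappa W}{400}.$$

Consequently $z_j\le W/10+6W/400\le W/8$. The right side of (11) is therefore at most $\frac94q_k+y/(4\beta m)$, and (9) completes the proof. □

### 4.2 Hierarchies

We return to the list constructed in Section 2. If $\hat f_k=g_j$, then $j\le k$ and $g_1,\dots,g_j\in\mathcal F_k$. Conditions (1) and (2) are needed only to count the earlier functions whose risk is close to that of $g_j$.

**Lemma 10.** *If $\hat f_k=g_j$ and $i\le j$, then*

$$j-i\le2m|\Delta_{ij}|+3(1+m\epsilon_k).$$

*Proof.* Apply (2) to $g_i$ and (1) to $g_j$:

$$\hat R(g_i)-\hat R(f_k^*)\le2\Delta_{ij}+2\mathcal E_k+\epsilon_k,\qquad\hat R(f_k^*)-\hat R(g_j)\le\frac{\epsilon_k-\mathcal E_k}2.$$

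Add these, and use $\hat R(g_i)-\hat R(g_j)\ge(j-i)/m$ and $\mathcal E_k\le\epsilon_k+2/m$. □

*Proof of Theorem 3.* Let $\hat f_k=g_j$. By Lemma 10,

$$Z_j\le\sum_{s\ge0}\min\Big\{1,\,e^{-\beta(s-3-3m\epsilon_k)/2}\Big\}\le3m\epsilon_k+5+\frac2\beta.$$

Also $Z_j\le j\le k$. Part (b) now follows from Theorem 4(b).

For part (a) we bound $\rho_j$. The term $i=j$ in its definition is zero. Fix $i<j$, and write $u=|\Delta_{ij}|$, $t=t_{ij}$ and $\eta=\kappa/144$. The midpoint of $g_i$ and $g_j$ lies in $\mathcal F_k$, so (3) gives

$$\kappa v_{ij}\le\frac{R(g_i)+R(g_j)}2-R(f_k^*)\le\mathcal E_k+u.\tag{12}$$

Suppose first that $\max\{t,\mathcal E_k\}\le\eta u$. Then $v_{ij}\le2u/\kappa$, and

$$3\sqrt{2v_{ij}t}+12t-u\le\frac u2+\frac u{12}-u\le0.$$

Otherwise $u<(t+\mathcal E_k)/\eta$. With $\lambda=mt$, Lemma 10 gives

$$j-i\le\frac2\eta(\lambda+m\epsilon_k+2)+3(1+m\epsilon_k)\le\frac7\eta(1+m\epsilon_k)(1+\lambda).$$

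Now $\lambda=x+2\log(4(j-i))$ and $2\log(1+\lambda)\le\lambda/2+2$. Hence

$$\lambda\le2x+4+4\log\frac{28(1+m\epsilon_k)}\eta.$$

Also $\lambda\le x+2\log(4k)$. Together these show that $t\le c'L_k/m$, where $c'$ depends only on $\kappa$. By (12) and the inequality $3\sqrt{2tu/\kappa}\le u+9t/(2\kappa)$,

$$3\sqrt{2v_{ij}t}+12t-u\le3\sqrt{\frac{2\mathcal E_kt}\kappa}+\Big(\frac9{2\kappa}+12\Big)t.$$

Part (a) follows from Theorem 4(a). □

*Proof of Corollary 5.* Let $\hat f_k=g_j$, $i<j$ and $u=|\Delta_{ij}|$, and drop the subscript $k$. We have $t_{ij}\le s$ and

$$v_{ij}\le2B(r+u)^\alpha+2Br^\alpha\le4Br^\alpha+2Bu^\alpha.$$

Therefore

$$\rho_j\le9\sqrt{Br^\alpha s}+12s+\sup_{u\ge0}\big(6\sqrt{Bs}\,u^{\alpha/2}-u\big).$$

The expression in the supremum is positive only for $u<u_0=(36Bs)^{1/(2-\alpha)}$. There it is at most $u_0\le36(Bs)^{1/(2-\alpha)}$. Apply Theorem 4(a). □

### 4.3 Lower bounds

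For Theorem 6, we construct nested convex classes whose empirical minimizers are close to prescribed orthogonal functions. Each class can fit the training labels slightly better than the one before, which forces its minimizer into the newly added part. The rest is the usual testing argument for aggregation.

*Proof of Theorem 6.* Let $d$ be a power of two with $e^x(n\epsilon)^2\le d<2e^x(n\epsilon)^2$, so that $d\ge M$. Set

$$\nu=\frac\epsilon{10},\qquad\theta=\sqrt{\frac L{12n\nu}},\qquad\mu=\theta+\frac18\sqrt{\frac r\epsilon},\qquad a_j=\frac14+\frac j{4M}.$$

Since $n\nu\ge32L$, we have $\theta\le1/8$ and $\mu\le1/4$.

Let $\mathcal X=\{0,1,\dots,d\}$, with mass $1-\nu$ at $0$ and mass $\nu/d$ at each other point. Write $\|\cdot\|$ for the corresponding $L_2$ norm. Let $\phi_1,\dots,\phi_M$ be distinct rows of a Hadamard matrix of order $d$, extended by $\phi_j(0)=0$. They are orthogonal, and $\|\phi_j\|^2=\nu$. Under the distribution $P_k$, let $Y\in\{-1,1\}$ have conditional mean $\theta\phi_k(X)$. Then

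$$R(f)=R^*+\tfrac14\|f-\theta\phi_k\|^2.$$

Let $\mathcal G_j$ consist of the functions $f$ with $f(0)=0$ and $|f|\le a_j$ that differ from $\mu\phi_j$ at no more than $2n\nu$ points. Let $\mathcal F_k$ be the convex hull of $\mathcal G_1\cup\dots\cup\mathcal G_k$. Every $f$ in the convex hull of $\mathcal G_j$ satisfies

$$|R(f)-R(\mu\phi_j)|\le\mathbf E|f(X)-\mu\phi_j(X)|\le\frac{2n\nu^2}d\le\frac1{1000n}.\tag{13}$$

*The fitted functions.* Let $T$ be the number of nonzero training inputs. Let $\Omega$ be the event that these inputs are distinct and that $n\nu/2\le T\le2n\nu$. Chernoff bounds and a union bound over pairs give

$$P_k(\Omega^c)\le2e^{-n\nu/8}+\frac{(n\nu)^2}{2d}\le e^{-x}.$$

On $\Omega$, a function in $\mathcal F_j$ minimizes the empirical risk exactly when $f(X_i)=a_jY_i$ at all nonzero training inputs, and $\mathcal G_j$ contains such a function. Members of $\mathcal G_i$ with $i<j$ are bounded by $a_i<a_j$. So every minimizer lies in the convex hull of $\mathcal G_j$.

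From $\mathcal F_{j-1}$ to $\mathcal F_j$, the minimal empirical risk falls by

$$\frac T{4n}\big((1-a_{j-1})^2-(1-a_j)^2\big)\ge\frac T{16Mn}\ge\frac\epsilon{320M}>\frac1n.$$

Thus every $\hat f_j$ is an exact minimizer, and it satisfies (13).

All functions in $\mathcal F_M$ agree at $0$. On $\Omega$, their risks therefore differ by at most $\nu$, and their empirical risks by at most $2\nu$. This gives $\epsilon_k\le5\nu\le\epsilon$. Under $P_k$ and on $\Omega$, (13) also gives

$$\mathcal E_k\le R(\hat f_k)-R^*\le\frac{\nu(\mu-\theta)^2}4+\frac1{1000n}\le r+\frac1{1000n},\tag{14}$$

and, for $j\ne k$,

$$R(\hat f_j)-R(\hat f_k)\ge\frac{\nu\mu\theta}2-\frac1{500n}=\frac L{24n}+\frac1{16}\sqrt{\frac{rL}{120n}}-\frac1{500n}\ge\frac1{200}\left(\sqrt{\frac{rL}n}+\frac Ln\right).$$

*Testing.* It now suffices to find $k$ with $P_k(\hat k\ne k)>2e^{-x}$. Suppose there is none. Then some $k\ne1$ satisfies

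$$P_1(\hat k=k)\le\frac{2e^{-x}}{M-1}\le4e^{-L},\qquad P_k(\hat k=k)\ge0.9.$$

By the data processing inequality, and since $L>3$,

$$\mathrm{KL}(P_k^{2n},P_1^{2n})\ge0.9(L-\log4)-\log2>\frac L4.$$

But $\phi_k$ and $\phi_1$ differ on a set of mass $\nu/2$, so

$$\mathrm{KL}(P_k^{2n},P_1^{2n})=n\nu\theta\log\frac{1+\theta}{1-\theta}\le3n\nu\theta^2=\frac L4.$$

This contradiction proves the claim for selection rules.

*Arbitrary estimators.* If $r=0$, then $\mu=\theta$, and the Bayes predictor $\theta\phi_k$ lies in $\mathcal F_k$. Given an estimator $f$, let $\hat k$ minimize $\|f-\theta\phi_j\|$ over $j$, and choose $k$ as above. When $\hat k\ne k$, we have $\|f-\theta\phi_k\|^2\ge\nu\theta^2/2$, so $R(f)-R^*\ge L/(96n)$. On $\Omega$, (14) then gives $R(f)-R(\hat f_k)\ge L/(200n)$. □

*Proof of Theorem 7(a).* Fix an integer $K\ge2$ with $\Phi(-54/\sqrt K)\ge0.4$, where $\Phi$ is the standard normal distribution function. Let $X$ be uniform on $Kn$ points, and let $Y\in\{-1,1\}$ be independent of $X$ with mean $\theta$. Let $\mathcal F_2=[-1,1]^{\mathcal X}$. As its empirical minimizer, take the function $g$ that averages the training labels at each point and is zero at unobserved points.

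Let $V$ be the fraction of points observed exactly once, so that $\mathbf EV\ge1/(2K)$. Let $\Delta=R(g)-R(0)$. At $\theta=0$ we have $\mathbf E\Delta\ge1/(8K)$, and at $\theta=1$ we have $\mathbf E\Delta<0$. By continuity, for large $n$ we can choose $\theta$ with $\mathbf E\Delta=4/(K\sqrt n)$.

Changing one training pair changes each of $\Delta$ and $V$ by at most $2/(Kn)$. By the Efron–Stein inequality, each has variance at most $1/(K^2n)$. Chebyshev's inequality shows that, with probability at least $3/4-16/n$,

$$\frac2{K\sqrt n}\le\Delta\le\frac6{K\sqrt n},\qquad V\ge\frac1{4K}.$$

Fix such a training sample. Then $\hat R(0)-\hat R(g)\ge KV/4\ge1/16$, so $\hat f_2=g$ for large $n$. At points observed once, $|\ell_g-\ell_0|\ge1/4$. Hence $\ell_g-\ell_0$ has second moment at least $1/(64K)$, and variance at least $1/(81K)$ for large $n$.

By the Berry–Esseen theorem, $\tilde R(g)<\tilde R(0)$ with probability at least $\Phi(-54/\sqrt K)-o(1)$, uniformly over these training samples. So with probability at least $0.3-o(1)$, the validation risk selects $g$ and $R(g)\ge R(0)+2/(K\sqrt n)$. □

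The last proof uses linear functions over a finite field, as Gastpar et al. (2024) do in their study of generalization bounds.

*Proof of Theorem 7(b).* Let $X=(U_1,U_2)$ be uniform on $\mathbb F_2^n\times\mathbb F_2^n$. Define $\chi_{j,s}(X)=(-1)^{s\cdot U_j}$ for $s\in\mathbb F_2^n$, and put $\mu=\epsilon/12$. Let $\mathcal F_k$ be the convex hull of the functions $j\mu\chi_{j,s}$ with $j\le k$. The losses of any two functions in $\mathcal F_2$ differ by at most $4\mu$, so $\epsilon_k\le12\mu=\epsilon$.

Draw $k\in\{1,2\}$ and $s\ne0$ uniformly and independently, and let $Y=\chi_{k,s}(X)$. The training inputs form two independent uniform $n\times n$ matrices over $\mathbb F_2$. Both are invertible with probability at least $1/16$.

Condition on such inputs. For either value of $k$, the label vector is uniform over all sign vectors other than $(1,\dots,1)$. So any rule has $\hat k\ne k$ with conditional probability $1/2$. Hence, for some fixed $(k,s)$, the probability that both matrices are invertible and $\hat k\ne k$ is at least $1/32$.

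On that event, for each $j$ exactly one function $\chi_{j,s_j}$ interpolates the labels, and $j\mu\chi_{j,s_j}$ is the unique empirical minimizer in $\mathcal F_j$. In particular $\hat f_k(X)=k\mu Y$. Since every function in $\mathcal F_k$ is bounded by $k\mu$, we have $\mathcal E_k=0$ and

$$R(f_k^*)=\frac{(1-k\mu)^2}4\le\frac{1-\mu}4.$$

For $j\ne k$ we have $\mathbf E\,Y\hat f_j(X)=0$, so $R(\hat f_j)\ge1/4$. The difference is at least $\mu/4=\epsilon/48$. □
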